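# Products of Ridge Functions and Asymmetric True Complexity

Claude

*Autonomous unpublished manuscript*

Let $A_0,\dots,A_k$ be integer matrices of full row rank modulo a prime $p$, whose row spaces meet pairwise only at the origin. For functions bounded by 1, we bound the average of $\prod_j f_j(A_j\mathbf x)$ over any vector space $(\mathbb F_p^N)^n$ by a power of a Gowers norm of $f_0$. If $p\ge k$, this norm has the least possible order. The exponent does not depend on $p$ or $N$. This proves, outside small characteristic, an inequality conjectured by Manners. We give a finer condition on $p$, and show that for every prime the conjecture fails for some system in the first case which that condition excludes. For rational directions in $\mathbb R^n$ we deduce a stable form of a theorem of Vostrecov–Kreines and Lin–Pinkus.

## 1. Introduction

A ridge function is a function $g(\mathbf a\cdot\mathbf x)$ or, more generally, $g(A\mathbf x)$ with $A$ a fixed matrix. Sums of such functions are studied in approximation theory, tomography and statistics (see [16]). Averages of their products are basic in additive combinatorics (see [4, 17]).

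Fix directions $\mathbf a^1,\dots,\mathbf a^k$ in $\mathbb R^n$, and a direction $\mathbf b$ parallel to none of them. Which plane waves $g(\mathbf b\cdot\mathbf x)$ can be approximated by sums $\sum_j g_j(\mathbf a^j\cdot\mathbf x)$? The question goes back to Vostrecov and Kreines [18], and the closure theorem of Lin and Pinkus [12, Theorem 4.1] answers it. Let $m_0$ be the least degree of a homogeneous polynomial which vanishes at every $\mathbf a^j$ but not at $\mathbf b$. For continuous functions, locally uniform approximation is possible exactly when $g$ is a polynomial of degree less than $m_0$.

We ask whether the same number $m_0$ governs much weaker kinds of approximation. The two sides might be close only on a small set. Weaker still, a bounded function $f_0(\mathbf b\cdot\mathbf x)$ might merely correlate with a product of bounded ridge functions. Polynomial behavior of degree less than $m$ is then measured by the Gowers norm $U^m$, and one hopes for

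$$\Big|\operatorname{average}_{\mathbf x}\ f_0(\mathbf b\cdot\mathbf x)\prod_{j=1}^k f_j(\mathbf a^j\cdot\mathbf x)\Big|\le C\|f_0\|_{U^{m_0}}^{\gamma},\qquad |f_j|\le1, \tag{1.1}$$

with some $\gamma>0$. The differential operators of [12] do not annihilate products. The difference functional of [12, Lemma 5.1] has a multiplicative counterpart, but it gives (1.1) only with $U^k$.

In Section 2 we prove (1.1) over $\mathbb F_p^N$ under a condition on $p$ which holds whenever $p\ge k$. We allow matrices in place of vectors, provided that their row spaces meet pairwise only at the origin. Section 3 contains consequences. In Section 4 we prove (1.1) on $\mathbb R^n$ for rational directions, and apply it to approximation. In Section 5 we show that (1.1) can fail in every characteristic, and that our condition on $p$ cannot be relaxed by one.

Over finite fields, (1.1) is the *asymmetric* form of the true complexity problem of Gowers and Wolf [6]. Each of the $k+1$ directions has its own number $m_j$, and the *symmetric* form asks only for control by $U^{m^*}$, where $m^*=\max_j m_j$. Qualitative results are due to Gowers and Wolf [6, 7], Green and Tao [8], Hatami and Lovett [11], Hatami, Hatami and Lovett [10], and Altman [2]. In particular, [11] treats the asymmetric form for a fixed, sufficiently large $p$.

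The closest work is that of Manners [14], which extends [13]. He proved the symmetric form with a power bound, and (1.1) when $m^*\le m_0+1$. He conjectured (1.1) for all systems and all primes [14, Conjecture 1.1.7], and recorded that on $\mathbb Z/p\mathbb Z$ even its qualitative version was open. Our condition is $m^*\le m_0+p-1$. The proof does not use his theorem and also recovers the symmetric power bound. His conjecture asks in addition for a proof by the Cauchy–Schwarz inequality alone. We do not address that part.

Several ideas are borrowed. The passage from Fourier coefficients of derivatives to approximately additive maps is due to Gowers [4], and is used in several variables by Gowers and Milićević [5]. Replacing a function by a dual function in order to lower its degree is familiar from Peluse [15] and Manners [14]. Our "symbols" imitate those of the vector-valued nilcharacters of Green, Tao and Ziegler [9]. We never describe a symbol explicitly. We use only that it is additive in each variable up to controlled errors, and for this reason all losses are polynomial.

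## 2. Main Result and Proof

Let $p$ be a prime, $\mathbb F=\mathbb F_p$, $G=\mathbb F^N$, and $e_p(t)=\exp(2\pi it/p)$. A *space* is a finite-dimensional vector space over $\mathbb F$, and $\mathbb E$ denotes a uniform average. A function is *1-bounded* if its modulus is at most 1. For $f$ on a space $U$, set $\Delta_hf(u)=f(u+h)\overline{f(u)}$ and

$$\|f\|_{U^s}^{2^s}=\mathbb E_{u,h_1,\dots,h_s}\,\Delta_{h_1}\cdots\Delta_{h_s}f(u).$$

Let $k\ge1$ and $H\ge3$. For $j=0,\dots,k$, let $A_j$ be a $d_j\times n$ integer matrix with entries in $[-H,H]$, of rank $d_j\ge1$ modulo $p$. Let $L(A_j)\subseteq\mathbb F^n$ be its row space. We assume that

$$L(A_i)\cap L(A_j)=\{\mathbf 0\},\qquad i\ne j. \tag{2.1}$$

For functions $f_j$ on $G^{d_j}$, set

$$\Lambda(f_0,\dots,f_k)=\mathbb E_{\mathbf x\in G^n}\prod_{j=0}^k f_j(A_j\mathbf x).$$

We call $j$ *separated in degree* $s$ if $L(A_j)^{\otimes s}\cap\sum_{i\ne j}L(A_i)^{\otimes s}=\{0\}$. Taking annihilators, this means that

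$$\ker A_j^{\otimes s}+\bigcap_{i\ne j}\ker A_i^{\otimes s}=(\mathbb F^n)^{\otimes s}. \tag{2.2}$$

Tensoring with $\mathbb F^n$ shows that (2.2) persists when $s$ increases. It holds for $s=k$. Indeed, by (2.1), $A_j$ maps each $\ker A_i$, $i\ne j$, onto $\mathbb F^{d_j}$, so $A_j^{\otimes k}$ is already surjective on $\bigotimes_{i\ne j}\ker A_i$.

Let $m_j$ be the least $s\ge1$ satisfying (2.2), and let $m^*=\max_jm_j\le k$. If all the matrices are rows, then $m_j$ is the least degree of a homogeneous polynomial which vanishes at the other rows but not at $A_j$.

**THEOREM 2.1.** *Assume (2.1). Let $m_0\le m\le k$ and $m>m^*-p$. Then for every $N$ and all 1-bounded $f_0,\dots,f_k$,*

$$|\Lambda(f_0,\dots,f_k)|\le\|f_0\|_{U^m}^{\gamma},\qquad \gamma=c\,(\log H)^{m-k},$$

*where $c\in(0,1]$ depends only on $k$ and $n$. In particular, one may take $m=m_0$ whenever $p\ge k$.*

The proof lowers the degrees of $f_1,\dots,f_k$ one step at a time. We first replace each of them by a function with a single leading term, its symbol. By (2.2), these leading terms cancel in the product. We then remove them from the individual factors, using dilated copies of an auxiliary tuple of functions.

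We need some preliminary material. In this section, constants in $O(\cdot)$ depend only on $k$ and $n$, we have $2\le s\le k$, and $\kappa\ge1$ is a parameter.

Let $Y=Y_1\times\cdots\times Y_s$ be a product of spaces. A *cylinder function* is a product $b_1\cdots b_s$, where $b_i$ is 1-bounded and does not depend on $y_i$. Let $\|F\|_*$ be the least value of $\sum|c_\nu|$ over all representations $F=\sum c_\nu b^{(\nu)}$ by cylinder functions. This norm dominates the supremum norm, is submultiplicative, and is unchanged by conjugation. It is not increased by a *substitution*, by which we mean composition with a map $(y_i')\mapsto(\pi_i(y_i'))$.

For $f$ on a space $U$, write $\Sigma y=y_1+\dots+y_s$ and $\|f\|_{(s)}=\|f(\Sigma y)\|_*$. This norm is submultiplicative and is not increased by composition with affine maps. A bound on it plays the role of "degree less than $s$." Applying the Cauchy–Schwarz inequality once in each variable gives $|\mathbb E_y\,g(\Sigma y)b(y)|\le\|g\|_{U^s}$ for every cylinder function $b$. Hence

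$$|\mathbb E\,gf|\le\|g\|_{U^s}\|f\|_{(s)}. \tag{2.3}$$

Conversely, for each 1-bounded $g$ there is an $f$ with

$$\|f\|_{(s)}\le1,\qquad|\mathbb E\,gf|\ge\|g\|_{U^s}^{2^s}. \tag{2.4}$$

To see this, fix a suitable $u$ in the definition of $\|g\|_{U^s}$. The remaining average has the form $\mathbb E_h\,g(u+\Sigma h)b(h)$ with $b$ a cylinder function. Let $f(v)$ be the average of $b$ over $\{h:u+\Sigma h=v\}$. Then $f(\Sigma y)$ is an average of translates of $b$, and (2.4) follows.

A *symbol* on $Y$ is a finite family $\chi=(\chi_\omega)$ of complex functions such that

$$\mathbb E_\omega|\chi_\omega(y)|^2=1\qquad\text{for every }y\in Y.$$

The product of two symbols is $\chi\eta=(\chi_\omega\eta_{\omega'})$, indexed by all pairs. Powers $\chi^q$ are understood in this sense. Conjugates and substitutions are taken termwise, and $1$ is the symbol consisting of the constant function 1. Define

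$$\rho(\chi,\eta)=\log\max_{\omega,\omega'}\|\chi_\omega\overline{\eta_{\omega'}}\|_*\ \ge0,\qquad
\|F\|_\chi=\min\Big\{\sum_\omega\|F_\omega\|_*:\ F=\sum_\omega\chi_\omega F_\omega\Big\}.$$

Note that $\rho(\chi,\chi)$ need not vanish. For $f$ on $U$ and $\chi$ on $U^s$, we put $\|f\|_\chi=\|f(\Sigma y)\|_\chi$.

**LEMMA 2.2.** (a) *The function $\rho$ is symmetric, satisfies the triangle inequality, and is not increased by substitutions. Moreover,*

$$\rho(\chi\bar\eta,1)=\rho(\chi,\eta),\qquad\rho(\chi\chi',\eta\eta')\le\rho(\chi,\eta)+\rho(\chi',\eta').$$

(b) *For every substitution $\pi$,*

$$\|FF'\|_{\chi\eta}\le\|F\|_\chi\|F'\|_\eta,\qquad\|F\circ\pi\|_{\chi\circ\pi}\le\|F\|_\chi,\qquad\|F\|_\eta\le e^{\rho(\chi,\eta)}\|F\|_\chi .$$

*Proof.* The triangle inequality and the last inequality follow from $\chi_\omega=\mathbb E_{\omega'}(\chi_\omega\overline{\eta_{\omega'}})\,\eta_{\omega'}$. The rest follows directly from the properties of $\|\cdot\|_*$. ∎

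We call $\chi$ *$\kappa$-additive* if, for each $i$,

$$\rho\big(\chi(\dots,y_i+y_i',\dots),\ \chi(\dots,y_i,\dots)\,\chi(\dots,y_i',\dots)\big)\le\kappa. \tag{2.5}$$

Here the pair $(y_i,y_i')\in Y_i^2$ counts as the $i$th variable. Conjugates, linear substitutions and products of $O(1)$ such symbols are $O(\kappa)$-additive. So is any symbol at distance $O(\kappa)$ from one of them.

**LEMMA 2.3.** *Let $\chi$ be $\kappa$-additive.*

(a) *For every $t\in Y$, $\rho(\chi(\cdot+t),\chi)=O(\kappa)$. In particular, $\rho(\chi\bar\chi,1)=O(\kappa)$.*

(b) *If $|\mathbb E\,\chi_\omega b|\ge e^{-\kappa}$ for some $\omega$ and some cylinder function $b$, then $\rho(\chi,1)=O(\kappa)$.*

(c) *For every integer $a$ and every $i>1$,*

$$\rho\big(\chi(ay_1,\dots,y_i,\dots),\ \chi(y_1,\dots,ay_i,\dots)\big)=O(\kappa\log(2+|a|)).$$

(d) *For every positive integer $a=O(1)$, $\rho(\chi(ay_1,\dots,ay_s),\chi^{a^s})=O(\kappa)$.*

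*Proof.* (a) Put $y_i'=0$ in (2.5). The triangle inequality gives $\rho(\chi,\chi)\le2\kappa$, and so $|\chi_\omega|\le e^\kappa$. Consequently, freezing one variable of $\chi$ produces a symbol within $\kappa$ of $1$. Now put $y_i'=t_i$ in (2.5). We see that translation in one variable moves $\chi$ by at most $4\kappa$. Translate the variables one at a time.

(b) Let $\delta=\mathbb E\,\chi_\omega b$. For every $\omega'$,

$$\bar\delta\,\chi_{\omega'}(y)=\mathbb E_t\ \chi_{\omega'}(y)\,\overline{\chi_\omega(y+t)}\ \overline{b(y+t)}.$$

By (a), each term on the right has norm $e^{O(\kappa)}$. (Compare the averaging argument of Bogdanov and Viola [3].)

(c) Call this distance $\theta(a)$. By the proof of (a), $\theta(0)$ and $\theta(1)$ are $O(\kappa)$. Putting $y_i'=-y_i$ in (2.5) shows that changing the sign of any one variable gives a symbol within $O(\kappa)$ of $\bar\chi$. Thus $\theta(-1)=O(\kappa)$. Substitution gives $\theta(aa')\le\theta(a)+\theta(a')$, while (2.5) gives $\theta(a+1)\le\theta(a)+4\kappa$. Now use the binary expansion of $|a|$, as in [14].

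(d) Apply (2.5) repeatedly in each variable. ∎

The next lemma produces symbols. It uses two standard facts, with absolute constants $c_1,C_1>0$; see [17, Chapters 2 and 6].

* **(BSG)** If a finite subset $\Gamma$ of an abelian group has at least $\alpha|\Gamma|^3$ solutions of $x_1+x_2=x_3+x_4$, then some $\Gamma'\subseteq\Gamma$ satisfies $|\Gamma'|\ge c_1\alpha^{C_1}|\Gamma|$ and $|2\Gamma'-2\Gamma'|\le C_1\alpha^{-C_1}|\Gamma'|$. Here $2\Gamma'=\Gamma'+\Gamma'$. This is the Balog–Szemerédi–Gowers theorem combined with the Plünnecke–Ruzsa inequality.

* **(Paths)** A bipartite graph of density $\alpha$ on $Z\times Z$ has vertex sets $B,B'$ on its two sides, each of density at least $c_1\alpha^{C_1}$, such that every pair in $B\times B'$ is joined by at least $c_1\alpha^{C_1}|Z|^2$ walks of length three.

**LEMMA 2.4.** *Let $g$ be 1-bounded on a space $U$, with $\|g\|_{U^{s+1}}\ge e^{-\kappa}$. Then there are an $O(\kappa)$-additive symbol $\chi$ on $U^s$ and a 1-bounded $f$ such that*

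$$\|f\|_\chi\le e^{O(\kappa)},\qquad|\mathbb E\,gf|\ge e^{-O(\kappa)}.$$

*Proof.* In this proof, *large* means at least $e^{-O(\kappa)}$. Write $y=(y_1,z)$ with $z=(z_2,\dots,z_s)\in Z=U^{s-1}$. Put $\Delta_z=\Delta_{z_2}\cdots\Delta_{z_s}$ and $\hat F(\xi)=\mathbb E_uF(u)e_p(-\xi\cdot u)$. We have

$$\|g\|_{U^{s+1}}^{2^{s+1}}=\mathbb E_z\sum_\xi|\widehat{\Delta_zg}(\xi)|^4\le\mathbb E_z\max_\xi|\widehat{\Delta_zg}(\xi)|^2.$$

So there are a set $E\subseteq Z$ of large density and a map $\phi:E\to U^*$ such that $|\widehat{\Delta_zg}(\phi(z))|$ is large for all $z\in E$.

*Step 1. We make $\phi$ nearly additive on fibers.* An *$i$-fiber* is the part of $E$ on which all coordinates except $z_i$ have given values. We regard it as a subset $S$ of $U$. Discard the $i$-fibers whose density is less than half that of $E$.

On a remaining fiber, let $g'$ be the derivative of $g$ in the fixed coordinates, and put $w_v(h)=1_S(h)e_p(-\phi(h)\cdot v)$. The quantity

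$$\mathbb E_h1_S(h)|\widehat{\Delta_hg'}(\phi(h))|^2=\mathbb E_v\mathbb E_{u,h}\,w_v(h)\,\Delta_vg'(u+h)\overline{\Delta_vg'(u)}$$

is large. By Parseval's identity it is at most $\mathbb E_v\max|\hat w_v|\le(\mathbb E_v\|w_v\|_{U^2}^4)^{1/4}$. But $|U|^3\,\mathbb E_v\|w_v\|_{U^2}^4$ counts the additive quadruples in the graph $\Gamma$ of $\phi|_S$. Replace $\Gamma$ by the set $\Gamma'$ given by (BSG).

Suppose $X\subseteq\Gamma'-2\Gamma'$ lies over a single point of $U$. Since $\Gamma'$ is a graph, $|X||\Gamma'|=|X+\Gamma'|\le|2\Gamma'-2\Gamma'|$. Thus $|X|\le e^{O(\kappa)}$. The same holds for $\Gamma'-\Gamma'$, which lies in a translate of $\Gamma'-2\Gamma'$.

These bounds pass to subsets. We may therefore carry out this refinement for $i=2,\dots,s$ in turn. The resulting set $E$ has large density, and there is an integer $M=e^{O(\kappa)}$ with the following property.

$(*)$ On every fiber, $\phi(a)-\phi(a')$ takes at most $M$ values when $a-a'$ is given, and $\phi(a)-\phi(a')-\phi(a'')$ takes at most $M$ values when $a-a'-a''$ is given.

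*Step 2. We select a well-connected part of $E$.* Write $z\sim z'$ if $E$ contains every point obtained by choosing each coordinate from $z$ or from $z'$. This relation is symmetric. By $s-1$ applications of the Cauchy–Schwarz inequality, it has large density. Let $B,B'$ be given by (Paths). Then $B\subseteq E$, and $B$ has large density $\beta$. Passing through $B'$, any two points of $B$ are joined by at least $e^{-O(\kappa)}|Z|^5$ walks of length six. Define a symbol by

$$\chi_t(y_1,z)=\beta^{-1/2}\,1_B(z+t)\,e_p(-\phi(z+t)\cdot y_1),\qquad t\in Z.$$

We claim that $\rho(\chi,\chi)=O(\kappa)$. For $t,t'\in Z$, let

$$\Psi_{t,t'}(y_1,z)=1_{z+t\sim z+t'}\ e_p\big((\phi(z+t')-\phi(z+t))\cdot y_1\big).$$

On the support of this function, pass from $z+t$ to $z+t'$ one coordinate at a time. This writes the difference of the two values of $\phi$ as $\sum_{i\ge2}\delta_i(z)$. By $(*)$, $\delta_i(z)$ belongs to a list $\delta_{i,1}(z),\dots,\delta_{i,M}(z)$ which does not depend on $z_i$.

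Partition the relevant $z$ according to the positions $\nu_i$ in these lists. Then $\Psi_{t,t'}$ is a sum of at most $M^{s-1}$ functions of the form $1_T(z)\prod_{i\ge2}e_p(\delta_{i,\nu_i}(z)\cdot y_1)$. Each is a cylinder function, because $1_T$ does not depend on $y_1$. Hence $\|\Psi_{t,t'}\|_*\le M^{s-1}$.

If $z+t$ and $z+t'$ lie in $B$, then

$$\mathbb E_{t_1,\dots,t_5}\Psi_{t,t_1}\Psi_{t_1,t_2}\cdots\Psi_{t_5,t'}=W(z)\,\beta\,\chi_t\overline{\chi_{t'}},$$

where $W(z)$ is a density of walks and is large. Multiply by $1_B(z+t)1_B(z+t')/(\beta W(z))$. This function does not depend on $y_1$ and is bounded by $e^{O(\kappa)}$. The claim follows.

*Step 3. The symbol is additive.* For the first variable, the claim suffices, because

$$\chi_t(y_1+y_1',z)\overline{\chi_{t'}(y_1,z)\chi_{t''}(y_1',z)}=\beta^{1/2}\,(\chi_t\overline{\chi_{t'}})(y_1,z)\,(\chi_t\overline{\chi_{t''}})(y_1',z).$$

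For $i\ge2$, consider the symbol

$$\Theta_{t,t',t''}=\chi_t(\dots,z_i+z_i',\dots)\,\overline{\chi_{t'}(\dots,z_i,\dots)}\ \overline{\chi_{t''}(\dots,z_i',\dots)}.$$

We must show that $\rho(\Theta,1)=O(\kappa)$. By Step 2, $\rho(\Theta,\Theta)=O(\kappa)$.

Let $\mathcal T$ consist of the triples $\tau=(t,t',t'')$ whose members agree outside coordinate $i$. For such a triple, the three arguments $a,a',a''$ of $\phi$ lie in one $i$-fiber, and $a-a'-a''=t_i-t_i'-t_i''$. The argument with lists therefore gives $\|\Theta_\tau\|_*\le\beta^{-3/2}M$.

The average $\mu=\mathbb E_{\tau\in\mathcal T}|\Theta_\tau|^2$ is a constant. It equals $\beta^{-3}$ times the mean cube of the densities of the $i$-fibers of $B$, so $\mu\ge1$. For an arbitrary triple $\tau'$ we now obtain

$$\Theta_{\tau'}=\mu^{-1}\,\mathbb E_{\tau\in\mathcal T}(\Theta_{\tau'}\overline{\Theta_\tau})\,\Theta_\tau,\qquad\|\Theta_{\tau'}\|_*\le e^{O(\kappa)}.$$

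*Step 4. We construct $f$.* Put $\psi=\beta^{1/2}\chi_0$. Since $B\subseteq E$, the number

$$\mathbb E_z1_B(z)|\widehat{\Delta_zg}(\phi(z))|^2=\mathbb E_{u,y}\,\psi(y)\,\Delta_{y_1}\Delta_zg(u)$$

is large. Fixing $u$, we find a cylinder function $b$ for which $|\mathbb E_y\,g(u+\Sigma y)b(y)\psi(y)|$ is large. Let $f(v)$ be the average of $b\psi$ over $\{y:u+\Sigma y=v\}$. Then $f$ is 1-bounded and $|\mathbb E\,gf|$ is large. Since $f(\Sigma y)$ is an average of translates of $b\psi$, Lemmas 2.2(b) and 2.3(a) give $\|f\|_\chi\le e^{O(\kappa)}$. ∎

We now bring in the separation condition.

**LEMMA 2.5.** *Let $s\ge m_0$. Let $f_0,\dots,f_k$ be 1-bounded, with $|\Lambda(f_0,\dots,f_k)|\ge e^{-\kappa}$. For $j\ge1$, assume that $\|f_j\|_{\chi_j}\le e^\kappa$, where $\chi_j$ is a $\kappa$-additive symbol on $(G^{d_j})^s$. Then $P=\prod_{j\ge1}f_j\circ A_j$ satisfies*

$$\|P\|_{(s)}\le e^{O(\kappa\log H)}.$$

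*If $s\ge m^*$, then also $\|f_j\|_{(s)}\le e^{O(\kappa\log H)}$ for every $j\ge1$.*

*Proof.* Write $\approx$ for a distance $O(\kappa\log H)$. Let $\eta$ be an $O(\kappa)$-additive symbol on $(G^d)^s$, $d\le n$. For $\mathbf v_1,\dots,\mathbf v_s\in\mathbb F^d$, define a symbol on $G^s$ by

$$\eta[\mathbf v_1,\dots,\mathbf v_s](y)=\eta(\mathbf v_1y_1,\dots,\mathbf v_sy_s).$$

Each $z\in(\mathbb F^d)^{\otimes s}$ is uniquely a sum $\sum_{\mathbf i}\mathbf z_{\mathbf i}\otimes\mathbf e_{i_2}\otimes\cdots\otimes\mathbf e_{i_s}$, where the $\mathbf e_i$ are the standard basis vectors. Set

$$\eta\langle z\rangle=\prod_{\mathbf i}\eta[\mathbf z_{\mathbf i},\mathbf e_{i_2},\dots,\mathbf e_{i_s}].$$

This construction has four properties.

(i) By additivity, $\eta\langle z+z'\rangle\approx\eta\langle z\rangle\eta\langle z'\rangle$ and $\eta\langle0\rangle\approx1$. For any $a\in\mathbb F$, the symbol $\eta\langle az\rangle$ comes from $\eta\langle z\rangle$ by the substitution $y_1\mapsto ay_1$. Thus the relation $\eta\langle z\rangle\approx1$ passes from $O(1)$ tensors to their whole span.

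(ii) If $\mathbf v_2,\dots,\mathbf v_s$ are reductions of integer vectors with entries $H^{O(1)}$, then

$$\eta[\mathbf v_1,\dots,\mathbf v_s]\approx\eta\langle\mathbf v_1\otimes\cdots\otimes\mathbf v_s\rangle.$$

Indeed, expand $\mathbf v_2,\dots,\mathbf v_s$ in the standard basis, and move their coefficients to the first variable by Lemma 2.3(c).

(iii) By (i) and (ii), $(\chi_j\circ A_j)\langle z\rangle\approx\chi_j\langle A_j^{\otimes s}z\rangle$ for all $z$. Here $A_j$ is substituted in each variable.

(iv) If $\eta\langle z\rangle\approx1$ for all $z$, then $\eta\approx1$. Indeed, expanding each variable in its $d$ coordinates shows that $\eta$ is $\approx$ a product of substitutions of the symbols $\eta[\mathbf e_{i_1},\dots,\mathbf e_{i_s}]$.

Now let $\chi=\prod_{j\ge1}\chi_j\circ A_j$. Then $\|P\|_\chi\le e^{O(\kappa)}$. Since $\Lambda=\mathbb E_y\,f_0(A_0\Sigma y)P(\Sigma y)$, there are an index $\omega$ and a cylinder function $b$ with

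$$|\mathbb E_y\,f_0(A_0\Sigma y)\,b(y)\,\chi_\omega(y)|\ge e^{-O(\kappa)}.$$

Let $K$ be the kernel of $A_0$ on $G^n$, and fix $i$. The last inequality remains true when $y_i$ is restricted to a suitable coset of $K$. On that coset, $f_0(A_0\Sigma y)$ does not depend on $y_i$, and so can be absorbed in $b$. By Lemma 2.3(a) and (b), the restriction of $\chi$ to $\{y:y_i\in K\}$ is $\approx1$.

By Cramer's rule, $\ker A_0\subseteq\mathbb F^n$ has a basis of integer vectors with entries $H^{O(1)}$. The tensors having one such vector in one position, and standard basis vectors elsewhere, span $\ker A_0^{\otimes s}$. From (i) and (ii) we obtain

$$\chi\langle z\rangle\approx1,\qquad z\in\ker A_0^{\otimes s}. \tag{2.6}$$

On the other hand, (iii) gives

$$\chi\langle z\rangle\approx\prod_{j\ge1}\chi_j\langle A_j^{\otimes s}z\rangle\qquad\text{for all }z. \tag{2.7}$$

Hence $\chi\langle z\rangle\approx1$ on $\bigcap_{j\ge1}\ker A_j^{\otimes s}$ as well. By (2.2), (i) and (iv), $\chi\approx1$. Lemma 2.2(b) gives the bound for $P$.

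Finally, let $s\ge m^*$ and $j\ge1$. By (2.2), every $z'\in(\mathbb F^{d_j})^{\otimes s}$ equals $A_j^{\otimes s}z$ for some $z\in\bigcap_{i\ne j}\ker A_i^{\otimes s}$. Then (2.6) and (2.7) give $\chi_j\langle z'\rangle\approx1$. Thus $\chi_j\approx1$, and the bound for $f_j$ follows. ∎

*Proof of Theorem 2.1.* For any tuple of 1-bounded functions, define its $j$th *dual function* by

$$D_j(u)=\mathbb E_{\mathbf x:\,A_j\mathbf x=u}\prod_{i\ne j}f_i(A_i\mathbf x).$$

It is 1-bounded, and replacing $f_j$ by $g$ turns $\Lambda$ into $\mathbb E\,gD_j$.

Replace $\mathbf x$ by $\mathbf x+\sum_{i\ne j}\mathbf h_i$, and average over $\mathbf h_i\in G^n$ with $A_i\mathbf h_i=0$. The $i$th factor does not depend on $\mathbf h_i$, and $A_j\mathbf h_i$ is uniformly distributed by (2.1). As in (2.3), we get the standard bound

$$|\Lambda(f_0,\dots,f_k)|\le\|f_j\|_{U^k}. \tag{2.8}$$

This settles $m=k$. If $m=1$, then (2.2) makes $A_0\mathbf x$ independent of $(A_j\mathbf x)_{j\ge1}$, and so $|\Lambda|\le|\mathbb Ef_0|=\|f_0\|_{U^1}$. We may thus assume that $2\le m<k$ and $\varepsilon=|\Lambda(f_0,\dots,f_k)|>0$.

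From now on $f_0$ is fixed, while the other functions will change. Consider the following statement.

$\mathrm I(s,\kappa)$: *There are 1-bounded $w,f_1,\dots,f_k$ such that*

$$\|w\|_{(m)}\le1,\qquad\|f_j\|_{(s+1)}\le e^\kappa\ \ (j\ge1),\qquad|\Lambda(f_0w,f_1,\dots,f_k)|\ge e^{-\kappa}.$$

Applying (2.8) with $\bar D_j$ in position $j$ gives $\|D_j\|_{U^k}\ge\mathbb E|D_j|^2\ge|\Lambda|^2$. We can therefore use (2.4) to replace $f_1,\dots,f_k$ in turn. This proves $\mathrm I(k-1,\kappa_0)$, with $w=1$ and $\kappa_0=O(\log(e/\varepsilon))$.

Assume $\mathrm I(s,\kappa)$, where $m\le s<k$, and put $\lambda=\kappa\log H$. We shall prove $\mathrm I(s-1,O(\lambda))$ if $s>m$, and $\|f_0\|_{U^m}\ge e^{-O(\lambda)}$ if $s=m$.

By (2.3), $\|D_1\|_{U^{s+1}}\ge e^{-2\kappa}$. Replace $f_1$ by the function which Lemma 2.4 provides for $D_1$. Treat $f_2,\dots,f_k$ in the same way, each time using the current tuple. We now have $O(\kappa)$-additive symbols $\chi_j$ in $s$ variables such that

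$$\|f_j\|_{\chi_j}\le e^{O(\kappa)}\ \ (j\ge1),\qquad|\Lambda(f_0w,f_1,\dots,f_k)|\ge e^{-O(\kappa)}. \tag{2.9}$$

By Lemma 2.5, $\|P\|_{(s)}\le e^{O(\lambda)}$.

*Case 1: $s=m$.* Since $A_0$ is surjective, $\|f_0\circ A_0\|_{U^m}=\|f_0\|_{U^m}$. By (2.3),

$$e^{-O(\kappa)}\le\|f_0\|_{U^m}\,\|(w\circ A_0)P\|_{(m)}\le e^{O(\lambda)}\|f_0\|_{U^m}.$$

*Case 2: $s>m$ and $s\ge m^*$.* The second assertion of Lemma 2.5 gives $\mathrm I(s-1,O(\lambda))$.

*Case 3: $m<s<m^*$.* We construct an auxiliary tuple which retains a multiple of the symbols $\chi_j$, and whose function in position 0 has small degree. We claim that for each $l=s,s-1,\dots,m$ there are a positive integer $q=O(1)$, prime to $p$, and 1-bounded $g_0,\dots,g_k$ such that

$$\|g_0\|_{(l)}\le e^{O(\lambda)},\qquad\|g_j\|_{\chi_j^q}\le e^{O(\lambda)}\ \ (j\ge1),\qquad|\Lambda(g_0,\dots,g_k)|\ge e^{-O(\lambda)}. \tag{2.10}$$

For $l=s$, take $q=1$ and $g_j=f_j$ for $j\ge1$. The dual function $D_0$ satisfies

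$$e^{-O(\kappa)}\le\mathbb E|D_0|^2=\mathbb E\,(\bar D_0\circ A_0)P\le e^{O(\lambda)}\|D_0\|_{U^s},$$

so (2.4) provides $g_0$.

Suppose that (2.10) holds for $l+1$, where $m\le l<s$. By (2.3) and Lemma 2.4, we may replace $g_0$ so that $\|g_0\|_\eta\le e^{O(\lambda)}$ for an $O(\lambda)$-additive symbol $\eta$ in $l$ variables, keeping the last two bounds in (2.10).

Here we use the condition on $p$. It gives $1\le s-l\le m^*-1-m\le p-2$. The integers $1,\dots,s-l+1$ are therefore distinct and nonzero modulo $p$, and they cannot all be roots of $X^{s-l}-1$. Choose one, say $a$, which is not a root. Then $2\le a\le k$, and $a^s-a^l$ is positive and prime to $p$. For $\mathbf t_r\in G^n$, set

$$g_j'(u)=g_j(au+A_j\mathbf t_0)\prod_{r=1}^{a^l}\overline{g_j(u+A_j\mathbf t_r)},\qquad j=0,\dots,k.$$

Averaged over all the $\mathbf t_r$, the number $\Lambda(g')$ equals $\Lambda(g)\overline{\Lambda(g)}^{\,a^l}$. Fix the $\mathbf t_r$ so that $|\Lambda(g')|\ge e^{-O(\lambda)}$.

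By Lemma 2.2(b) and Lemma 2.3(a), (d), the function $g_0'$ has norm $e^{O(\lambda)}$ with respect to $\eta^{a^l}\bar\eta^{\,a^l}$. This symbol is within $O(\lambda)$ of $1$. For $j\ge1$, the function $g_j'$ has norm $e^{O(\lambda)}$ with respect to $\chi_j^{qa^s}\bar\chi_j^{\,qa^l}$, which is within $O(\lambda)$ of $\chi_j^{q(a^s-a^l)}$. Thus $g'$ satisfies (2.10) for $l$, with $q(a^s-a^l)$ in place of $q$. This proves the claim.

Take (2.10) with $l=m$. By (2.3) and (2.4), we may replace $g_0$ once more so that $\|g_0\|_{(m)}\le1$. With $q^{-1}$ computed in $\mathbb F$, put

$$h_j(u)=\prod_{r=1}^{q^{s-1}}\overline{g_j(q^{-1}u+A_j\mathbf t_r)},\qquad j=0,\dots,k.$$

The average of $\Lambda(f_0wh_0,f_1h_1,\dots,f_kh_k)$ over these new $\mathbf t_r$ is

$$\Lambda(f_0w,f_1,\dots,f_k)\,\overline{\Lambda(g)}^{\,q^{s-1}}.$$

Some choice of the $\mathbf t_r$ therefore gives modulus at least $e^{-O(\lambda)}$. Also $\|wh_0\|_{(m)}\le1$.

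For $j\ge1$, let $\zeta_j(y)=\chi_j(q^{-1}y)$. Then $\bar h_j$ has norm $e^{O(\lambda)}$ with respect to $\zeta_j^{q^s}$. By Lemma 2.3(d), this symbol is within $O(\lambda)$ of $\zeta_j(qy)=\chi_j(y)$. So $f_jh_j$ has norm $e^{O(\lambda)}$ with respect to $\chi_j\bar\chi_j$, and hence $\|f_jh_j\|_{(s)}\le e^{O(\lambda)}$. This is $\mathrm I(s-1,O(\lambda))$, and Case 3 is complete.

There are $k-m$ values of $s$, and each multiplies $\kappa$ by $O(\log H)$. We conclude that $\|f_0\|_{U^m}\ge(\varepsilon/e)^{1/\gamma}$, with $\gamma$ as stated. Since $\gamma$ does not depend on $N$, we may apply this on $G^r$ to the tensor powers $f_j^{\otimes r}$ of the original functions. It gives $\|f_0\|_{U^m}^r\ge(\varepsilon^r/e)^{1/\gamma}$. Take $r$th roots and let $r\to\infty$. ∎

*Remark 2.1.* One may delete columns of the stacked matrix $(A_j)$ until those remaining are independent modulo $p$. This changes neither $\Lambda$ nor the $m_j$. Thus $c$ may be taken to depend only on $k$ and $\max_jd_j$.

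*Remark 2.2.* For $m=m^*$, Case 3 does not occur and the condition on $p$ is empty. For rows, this is the symmetric inequality of [14, Theorem 1.1.5], where the reciprocal of the exponent is $(k\log 10H)^{O(k^3)}$. Some dependence on $H$ is unavoidable [13, Theorem 1.7].

## 3. Consequences and Remarks

In the notation of [14], a system $\Phi$ of linear forms has $s(\Phi,j)=m_j-1$ and $s(\Phi)=m^*-1$. Theorem 2.1 therefore proves the inequality of [14, Conjecture 1.1.7] at the index $j$ whenever $s(\Phi)\le s(\Phi,j)+p-1$. The following form requires no knowledge of $m^*$.

**COROLLARY 3.1.** *Let $\mathbf b,\mathbf a^1,\dots,\mathbf a^k$ be integer vectors with entries in $[-H,H]$, and let $p\ge k$. Suppose that a homogeneous polynomial over $\mathbb F$ of degree $m\ge1$ vanishes at each $\mathbf a^j$ but not at $\mathbf b$. Then, for all 1-bounded functions on $G$,*

$$\Big|\mathbb E_{\mathbf x\in G^n}f_0(\mathbf b\cdot\mathbf x)\prod_{j=1}^kf_j(\mathbf a^j\cdot\mathbf x)\Big|\le\|f_0\|_{U^m}^{c_k(\log H)^{-k}},$$

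*where $c_k>0$ depends only on $k$.*

*Proof.* Discard those $\mathbf a^j$ which vanish modulo $p$, and merge the factors belonging to proportional vectors. If none remain, the assertion is trivial. Otherwise (2.1) holds and $m_0\le m$. Apply Theorem 2.1 with $m_0$, together with Remark 2.1 and the inequality $\|f_0\|_{U^{m_0}}\le\|f_0\|_{U^m}$. ∎

For example, the vectors $(r,r^2,1)$ lie on the cone $a_1^2=a_2a_3$, while $(0,1,1)$ does not. Hence there is an absolute $\gamma>0$ such that, for all $p\ge11$ and all $N$,

$$\Big|\mathbb E_{x,y,z\in G}\,f_0(y+z)\prod_{r=0}^7f_{r+1}(rx+r^2y+z)\Big|\le\|f_0\|_{U^2}^\gamma.$$

This is the case singled out as open in [14, Example 1.1.9].

The order $m_0$ cannot be lowered. For rows this observation is in [6].

**PROPOSITION 3.2.** *If $1\le m<m_0$, then, allowing $N$ to grow, there are functions of modulus 1 with $\Lambda=1$ and $\|f_0\|_{U^m}$ arbitrarily small.*

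*Proof.* There are $T_j\in L(A_j)^{\otimes m}$ with $\sum_jT_j=0$ and $T_0\ne0$. Take $G=\mathbb F^m$, and view $\mathbf x\in G^n$ as an $m$-tuple of vectors in $\mathbb F^n$. The multilinear form $T_j(\mathbf x)$ depends only on $A_j\mathbf x$, so we may set $f_j(A_j\mathbf x)=e_p(T_j(\mathbf x))$. Then $\Lambda=1$. The $m$th differences of $T_0$ do not all vanish, and so $\|f_0\|_{U^m}<1$. Now take tensor powers. ∎

## 4. Real Ridge Functions

For a bounded, compactly supported function on $\mathbb R^d$, define $\|f\|_{U^m}$ as before, with Lebesgue integrals in place of averages.

**THEOREM 4.1.** *Let $A_0,\dots,A_k$ be rational matrices of full row rank which satisfy (2.1) over $\mathbb Q$ and have no common nonzero null vector. Define $m_0$ over $\mathbb Q$. There is a $\gamma\in(0,1]$, and for each $R>0$ a constant $C$, such that*

$$\Big|\int_{\mathbb R^n}\prod_{j=0}^kf_j(A_j\mathbf x)\,d\mathbf x\Big|\le C\|f_0\|_{U^{m_0}}^\gamma$$

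*for all measurable 1-bounded $f_j$ supported in $[-R,R]^{d_j}$.*

*Proof.* Let $A$ be the stacked matrix, which has rank $n$. After a rational change of the variable $\mathbf x$, its columns form a basis of the lattice of integer points in its range. Then $A$ is an integer matrix with an integer left inverse $B$. By dominated convergence we may assume, after enlarging $R$, that the $f_j$ are continuous.

For all large primes $p$, reduction modulo $p$ preserves the ranks, condition (2.1), and the numbers $m_j$. Fix a large $T$, depending on $A,B,R$ and $k$. Define $F_j$ on $\mathbb F_p^{d_j}$ by $F_j(u)=f_j(Tu/p)$, using representatives with $|u|_\infty<p/2$.

If $\prod_jF_j(A_j\mathbf x)\ne0$, then $A\mathbf x$ has a representative of size at most $Rp/T$. Therefore $\mathbf x=BA\mathbf x$ has one of size at most $C_BRp/T$. For large $T$, no reduction modulo $p$ takes place when $A$ is applied to this representative. Thus

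$$\Lambda(F_0,\dots,F_k)=p^{-n}\sum_{\mathbf x\in\mathbb Z^n}\prod_jf_j(A_jT\mathbf x/p)\longrightarrow T^{-n}\int\prod_jf_j(A_j\mathbf x)\,d\mathbf x$$

as $p\to\infty$. In the same way, with $m=m_0$, we have $\|F_0\|_{U^m}^{2^m}\to T^{-d_0(m+1)}\|f_0\|_{U^m}^{2^m}$. The exponent in Theorem 2.1 does not depend on $p$, so we may pass to the limit. ∎

We return to the question of the introduction. Let $\mathbf b,\mathbf a^1,\dots,\mathbf a^k\in\mathbb Q^n$ be pairwise linearly independent, and assume that the $\mathbf a^j$ span $\mathbb R^n$. Let $m$ be the least degree of a homogeneous polynomial vanishing at the $\mathbf a^j$ but not at $\mathbf b$. Put

$$K=\{\mathbf x:|\mathbf a^j\cdot\mathbf x|\le1,\ j=1,\dots,k\},\qquad I=\{\mathbf b\cdot\mathbf x:\mathbf x\in K\}.$$

**COROLLARY 4.2.** *There are $C,\gamma>0$, depending only on these rational directions, with the following properties. All functions are assumed measurable.*

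(a) *Let $f$ be 1-bounded and supported in $I$, and let $S(\mathbf x)=\sum_\nu c_\nu\prod_jf_{\nu j}(\mathbf a^j\cdot\mathbf x)$ be a finite sum with 1-bounded $f_{\nu j}$. Then*

$$\int_K|f(\mathbf b\cdot\mathbf x)-S(\mathbf x)|^2d\mathbf x\ge\int_K|f(\mathbf b\cdot\mathbf x)|^2d\mathbf x-C\|f\|_{U^m}^\gamma\sum_\nu|c_\nu|.$$

(b) *Let $g,g_1,\dots,g_k$ be real-valued and $\delta>0$. Suppose that $|g(\mathbf b\cdot\mathbf x)-\sum_jg_j(\mathbf a^j\cdot\mathbf x)|\le\delta$ on a subset of $K$ of measure $\varepsilon$. Then the set of $(u,\mathbf h)\in\mathbb R^{m+1}$ such that $u+\omega\cdot\mathbf h\in I$ for all $\omega\in\{0,1\}^m$ and*

$$\Big|\sum_{\omega\in\{0,1\}^m}(-1)^{|\omega|}g(u+\omega\cdot\mathbf h)\Big|<2\delta$$

*has measure at least $(\varepsilon/C)^{2^m/\gamma}$.*

*Proof.* (a) Expand the square, drop the term $|S|^2$, and apply Theorem 4.1 to $\bar f$ and the functions $1_{[-1,1]}f_{\nu j}$.

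(b) The function $\psi(t)=\max(0,1-|t|/(2\delta))$ equals $\int e^{i\xi t}d\mu(\xi)$ for a probability measure $\mu$. By Theorem 4.1 and Jensen's inequality,

$$\frac\varepsilon2\le\int_K\psi\Big(g(\mathbf b\cdot\mathbf x)-\sum_jg_j(\mathbf a^j\cdot\mathbf x)\Big)d\mathbf x\le C\Big(\int\|1_Ie^{i\xi g}\|_{U^m}^{2^m}\,d\mu(\xi)\Big)^{\gamma/2^m}.$$

The last integral is the integral, over all cubes in $I$, of $\psi$ evaluated at the alternating sum. It is therefore at most the measure in question. ∎

*Remark 4.1.* The sums $S$ in (a) are dense in $L^2(K)$, by the Stone–Weierstrass theorem. Part (a) is thus a lower bound for the coefficients which approximation requires.

*Remark 4.2.* We make no claim for irrational directions. Our proof moves only integers between the variables of a symbol, by Lemma 2.3(c). Aliev [1] has shown that for transcendental directions, arbitrary (nonmeasurable) ridge sums can represent polynomials which the criterion of [12] excludes.

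## 5. Small Characteristic

The condition $m>m^*-p$ was used only to find a dilation which distinguishes degree $s$ from degree $l$. We now show that it cannot be replaced by $m\ge m^*-p$, for any prime. In particular, [14, Conjecture 1.1.7] is false as stated, even qualitatively.

**THEOREM 5.1.** *For every prime $p$ there is a system of pairwise independent linear forms over $\mathbb F_p$, with $m_0=2$ and $m^*=p+2$, having the following property. For each $r\ge1$ there are functions of modulus 1 on $G=\mathbb F_p^{2r}$ such that*

$$\Lambda(f_0,\dots,f_k)=1,\qquad\|f_0\|_{U^2}=p^{-r/2}.$$

The example rests on the classical fact that the projective plane over $\mathbb F_p$ cannot be lifted to $\mathbb Z/p^2\mathbb Z$. We include the argument.

Write $\mathbf a=(\mathbf a',\mathbf a'')\in\mathbb F^3\times\mathbb F^3$, and let

$$Q(\mathbf a)=\mathbf a'\cdot\mathbf a'',\qquad Z=\{\mathbf a:Q(\mathbf a)=0\}.$$

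For $t\in\mathbb F$, let $\tau(t)\in\mathbb Z/p^2\mathbb Z$ be the $p$th power of any lift of $t$. The map $\tau$ is well defined and multiplicative, and $\tau(t)\equiv t\pmod p$. We apply it to vectors coordinatewise. Define $E:Z\to\mathbb F$ by

$$\tau(\mathbf a')\cdot\tau(\mathbf a'')=pE(\mathbf a).$$

Then $E(\lambda\mathbf a',\mu\mathbf a'')=\lambda\mu E(\mathbf a)$ for $\lambda,\mu\in\mathbb F$.

**LEMMA 5.2.** *The function $E$ is not the restriction to $Z$ of a homogeneous polynomial of degree $p+1$.*

*Proof.* Suppose that $E=\sum_iR_i$ on $Z$, where $R_i$ has degree $i$ in $\mathbf a'$ and degree $p+1-i$ in $\mathbf a''$. Then $\lambda E=\sum_i\lambda^iR_i$ on $Z$ for all $\lambda\in\mathbb F$. For $p\ge3$, comparing coefficients modulo $\lambda^p-\lambda$ gives $E=R_1+R_p$. For $p=2$ the same holds, since setting $\mathbf a'=0$ or $\mathbf a''=0$ shows that $R_0$ and $R_3$ vanish on $Z$. Thus

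$$E(\mathbf a)=\mathbf r'(\mathbf a')\cdot\mathbf a''+\mathbf a'\cdot\mathbf r''(\mathbf a'')$$

for some maps $\mathbf r',\mathbf r'':\mathbb F^3\to\mathbb F^3$. Put $\pi=\tau-p\mathbf r'$ and $\ell=\tau-p\mathbf r''$. Both maps lift $\mathbb F^3$ to $(\mathbb Z/p^2\mathbb Z)^3$, and

$$\pi(\mathbf a')\cdot\ell(\mathbf a'')=0\qquad\text{whenever }\mathbf a'\cdot\mathbf a''=0.$$

Let $\mathbf v\in\mathbb Z^3$ be nonzero modulo $p$. Call it a *good point* if $\pi(\mathbf v\bmod p)$ is a unit multiple of $\mathbf v$ modulo $p^2$, and a *good line* if the same holds for $\ell$. We may apply a matrix congruent to the identity modulo $p$ to all values of $\pi$, and its inverse transpose to all values of $\ell$. In this way we make $\mathbf e_1,\mathbf e_2,\mathbf e_3$ and $(1,1,1)$ good points.

If two vectors are independent modulo $p$, their common annihilator modulo $p^2$ is free of rank one. Hence an integer vector which is nonzero modulo $p$, and is orthogonal to two independent good points, is a good line. The same holds with points and lines exchanged. It follows that $(0,1,0)$, $(0,1,-1)$, $(0,0,1)$ and $(1,-1,0)$ are good lines, and that $(1,1,0)$ is a good point.

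Suppose that $(t,0,1)$ is a good point. Joining it to $(1,1,0)$ gives the good line $(-1,1,t)$, which meets $(0,1,-1)$ in the good point $(t+1,1,1)$. Joining this point to $\mathbf e_2$ gives the good line $(1,0,-t-1)$, which meets $(0,1,0)$ in the good point $(t+1,0,1)$.

By induction, $(p,0,1)$ is a good point. So is $(0,0,1)$. These two vectors agree modulo $p$ but are not proportional modulo $p^2$, a contradiction. ∎

*Proof of Theorem 5.1.* By Lemma 5.2 and duality, there are coefficients $c_{\mathbf a}\in\mathbb F$, $\mathbf a\in Z$, such that

$$\sum c_{\mathbf a}\mathbf a^{\otimes(p+1)}=0,\qquad\beta:=\sum c_{\mathbf a}E(\mathbf a)\ne0. \tag{5.1}$$

Choose them with minimal support $S$.

No proper subset of $S$ carries a nontrivial relation of degree $p+1$. Such a relation would either satisfy (5.1) itself, or a multiple of it could be subtracted from $(c_{\mathbf a})$ to shrink $S$. Since $E(\lambda\mathbf a)=\lambda^{p+1}E(\mathbf a)$, it follows that the vectors of $S$ are nonzero and pairwise independent.

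The tensors $\mathbf a^{\otimes(p+2)}$, $\mathbf a\in S$, are linearly independent. Otherwise, take a relation which involves some $\mathbf a$, and contract it with a linear functional which vanishes at another point of $S$ but not at $\mathbf a$. This would give a nontrivial relation of degree $p+1$ on a proper subset of $S$.

Let $G=\mathbb F^2$, and write $\mathbf x=(\mathbf u,\mathbf v)\in G^6$ with $\mathbf u,\mathbf v\in\mathbb F^6$. By the multinomial theorem,

$$\tau(\mathbf a\cdot\mathbf u)=\tau(\mathbf a)\cdot\tau(\mathbf u)+p\,C(a_1u_1,\dots,a_6u_6),$$

where $C$ is a homogeneous polynomial of degree $p$. Multiply this by the same identity for $\mathbf v$. The cross terms equal $p$ times a homogeneous polynomial of degree $p+1$ in $\mathbf a$. Lifting the $c_{\mathbf a}$ to integers and using (5.1), we obtain

$$\sum_{\mathbf a\in S}c_{\mathbf a}\tau(\mathbf a\cdot\mathbf u)\tau(\mathbf a\cdot\mathbf v)=\tau(\mathbf u)^T\Big(\sum_{\mathbf a\in S}c_{\mathbf a}\tau(\mathbf a)\tau(\mathbf a)^T\Big)\tau(\mathbf v)\pmod{p^2}.$$

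Since $a_ia_l=a_i^pa_l$ in $\mathbb F$, the matrix in parentheses vanishes modulo $p$. It thus equals $pB$ for a symmetric matrix $B$ over $\mathbb F$, and the right side is $p\,\mathbf u^TB\mathbf v$. By the definition of $E$, we have $B_{14}+B_{25}+B_{36}=\beta$.

Let $W\subseteq Z$ consist of the vectors $\mathbf e_i$, the vectors $\mathbf e_i+\mathbf e_l$ with $|i-l|\notin\{0,3\}$, and the two vectors $\mathbf e_1+\mathbf e_4+\mathbf e_2-\mathbf e_5$ and $\mathbf e_1+\mathbf e_4+\mathbf e_3-\mathbf e_6$. The matrices $\mathbf w\mathbf w^T$, $\mathbf w\in W$, span all symmetric matrices $M$ with $M_{14}+M_{25}+M_{36}=0$.

Put $\mathbf b=\mathbf e_1+\mathbf e_4$, so that $Q(\mathbf b)=1$. Then $B=\beta\,\mathbf b\mathbf b^T+\sum_{\mathbf w\in W}c'_{\mathbf w}\mathbf w\mathbf w^T$ for suitable $c'_{\mathbf w}\in\mathbb F$. Define functions $G\to\mathbb R/\mathbb Z$ by $q(u,v)=uv/p$ and $\tilde q(u,v)=\tau(u)\tau(v)/p^2$. We have proved the identity

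$$\beta\,q(\mathbf b\cdot\mathbf x)+\sum_{\mathbf w\in W}c'_{\mathbf w}\,q(\mathbf w\cdot\mathbf x)-\sum_{\mathbf a\in S}c_{\mathbf a}\,\tilde q(\mathbf a\cdot\mathbf x)=0. \tag{5.2}$$

It remains to arrange that $m^*=p+2$. For each $\mathbf w\in W$, introduce new variables $\mathbf z_{\mathbf w}\in G^3$. The third differences of $q$ vanish, so in (5.2) we may substitute

$$q(\mathbf w\cdot\mathbf x)=-\sum_{\omega\in\{0,1\}^3\setminus\{0\}}(-1)^{|\omega|}q(\mathbf w\cdot\mathbf x+\omega\cdot\mathbf z_{\mathbf w}).$$

Our system consists of $\mathbf b\cdot\mathbf x$ in position 0, the forms $\mathbf a\cdot\mathbf x$ with $\mathbf a\in S$, and the new forms $\mathbf w\cdot\mathbf x+\omega\cdot\mathbf z_{\mathbf w}$. They are pairwise independent.

Exponentiating the resulting identity gives functions of modulus 1 with $\Lambda=1$ and $f_0(u,v)=e_p(\beta uv)$. All Fourier coefficients of $f_0$ have modulus $1/p$, so $\|f_0\|_{U^2}=p^{-1/2}$. Tensor powers give the assertion for every $r$.

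The polynomial $Q$, applied to the first six coefficients, separates $\mathbf b$ from the other forms. Hence $m_0\le2$. Since $|\mathbb Ef_0|<1=\Lambda$, we cannot have $m_0=1$.

Each new form is separated in degree 3. To see this, let $\zeta_1,\zeta_2,\zeta_3$ denote the coefficients of $\mathbf z_{\mathbf w}$, and let $\lambda$ be a linear function of the first six coefficients with $\lambda(\mathbf w)=1$. The cubic

$$\prod_{i:\,\omega_i=1}\zeta_i\prod_{i:\,\omega_i=0}(\lambda-\zeta_i)$$

equals 1 at the form indexed by $(\mathbf w,\omega)$ and vanishes at all the others.

Therefore every relation of degree at least 3 among the tensor powers is supported on $S$. There is such a relation in degree $p+1$, and none in degree $p+2$. Thus $m^*=p+2$. ∎

*Remark 5.1.* In any characteristic, Theorem 2.1 gives a power bound with $m=\max(m_0,\,m^*-p+1)$. For the system of Theorem 5.1 this value is 3, and it is optimal there. We have not determined the optimal order for every individual system with $m_0\le m^*-p$.

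## References

1. R. A. Aliev, A counterexample to a smoothness problem for sums of ridge functions, arXiv:2612.10456.
2. D. Altman, On a conjecture of Gowers and Wolf, *Discrete Anal.* (2022).
3. A. Bogdanov and E. Viola, Pseudorandom bits for polynomials, *SIAM J. Comput.* **39** (2010), 2464–2486.
4. W. T. Gowers, A new proof of Szemerédi's theorem, *Geom. Funct. Anal.* **11** (2001), 465–588.
5. W. T. Gowers and L. Milićević, An inverse theorem for Freiman multi-homomorphisms, arXiv:2002.11667.
6. W. T. Gowers and J. Wolf, The true complexity of a system of linear equations, *Proc. London Math. Soc.* **100** (2010), 155–176.
7. W. T. Gowers and J. Wolf, Linear forms and higher-degree uniformity for functions on $\mathbb F_p^n$, *Geom. Funct. Anal.* **21** (2011), 36–69.
8. B. Green and T. Tao, An arithmetic regularity lemma, an associated counting lemma, and applications, in "An Irregular Mind," Bolyai Soc. Math. Stud. 21, 2010, 261–334.
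9. B. Green, T. Tao, and T. Ziegler, An inverse theorem for the Gowers $U^{s+1}[N]$-norm, *Ann. of Math.* **176** (2012), 1231–1372.
10. H. Hatami, P. Hatami, and S. Lovett, General systems of linear forms: equidistribution and true complexity, *Adv. Math.* **292** (2016), 446–477.
11. H. Hatami and S. Lovett, Higher-order Fourier analysis of $\mathbb F_p^n$ and the complexity of systems of linear forms, *Geom. Funct. Anal.* **21** (2011), 1331–1357.
12. V. Ya. Lin and A. Pinkus, Fundamentality of ridge functions, *J. Approx. Theory* **75** (1993), 295–311.
13. F. Manners, Good bounds in certain systems of true complexity one, *Discrete Anal.* (2018).
14. F. Manners, True complexity and iterated Cauchy–Schwarz, arXiv:2109.05731.
15. S. Peluse, On the polynomial Szemerédi theorem in finite fields, *Duke Math. J.* **168** (2019), 749–774.
16. A. Pinkus, "Ridge Functions," Cambridge Univ. Press, Cambridge, 2015.
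17. T. Tao and V. H. Vu, "Additive Combinatorics," Cambridge Univ. Press, Cambridge, 2006.
18. B. A. Vostrecov and M. A. Kreines, Approximation of a plane wave by superpositions of plane waves of given directions, *Soviet Math. Dokl.* **3** (1962), 875–877.
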